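# Minimax linear regression on noisy network-linked data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network regression model of Le and Li, the response depends on covariates and on an individual effect that lies in the leading $K$-dimensional eigenspace of an unobserved edge probability matrix. Their model-free estimator supports root-$n$ inference only when the degree $d$ exceeds $\sqrt n$. We determine the minimax rate of this problem as a function of the degree, each of the $K$ eigenvalues, and the angle between the covariates and the eigenspace. The upper and lower bounds agree up to constants for all $d\le\sqrt n$, and also for denser networks with eigenvalues of order $d$. The rate obeys a product law: every eigenvalue $\lambda_k$ below the noise level $\sqrt d$ multiplies the error by $d/\lambda_k^2$. In particular, root-$n$ inference is possible at every constant degree, without a low-rank or parametric network model, even below the Kesten–Stigum threshold. With eigenvalues of order $d$, consistent estimation remains possible exactly when $d\gg n^{-1/(2K)}$. The method never estimates the eigenspace. It multiplies the observed edges in random order and applies a super-resolution argument to the product.

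*Keywords:* Network-linked data; Latent confounding; Minimax rate; Sparse random networks; Super-resolution

## 1 Introduction

Units that occupy similar positions in a network tend to share unobserved traits. If these traits affect both the covariates and the response, ordinary least squares is biased. Le and Li (2022) describe this confounding by the model
$$Y=X\beta+\mu+\epsilon,\qquad \mu\in S_K(P),$$
where $S_K(P)$ is spanned by the $K$ leading eigenvectors of an unobserved matrix $P$. The analyst sees a random network with edge probabilities $P_{ij}\le d/n$. Le and Li substitute the eigenvectors of this network for those of $P$. They prove that the resulting inference is valid for $d\gg\sqrt{n\log n}$ and can fail at $d\asymp\sqrt n$. They reach $d\gg\log n$ when $P$ is known to be a block model, and they ask whether a bias correction can weaken the requirement in general.

A degree of order at least $\sqrt n$ is also needed in later analyses of related plug-in estimators (Hayes et al., 2022; Wang et al., 2024; Zhang et al., 2026). Corrections for sparser networks are available for regression on subgraph counts (Li et al., 2025) and on degree or diffusion centrality (Cai, 2022). Another line of work removes the bias of empirical eigenvectors whose eigenvalues stand above the noise (Koltchinskii et al., 2020; Xie and Zhang, 2024).

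Friendship surveys, however, record a handful of ties per person. At bounded degree the eigenspace cannot in general be estimated consistently. In the symmetric two-block model below the Kesten–Stigum threshold, no function of the network even correlates with the communities (Mossel et al., 2015). It is therefore not clear that such a network can remove the confounding at all.

This paper shows that it can, and finds the exact price. Let $\lambda_1\ge\dots\ge\lambda_K$ be the leading eigenvalues of $P$, with $\lambda_1\asymp d$. Let $\kappa$ be the squared sine of the smallest angle between $\mathrm{col}(X)$ and $S_K(P)$. Under the conditions of Section 4, the minimax error for $\beta$ has the order of
$$\frac1{\sqrt{n\kappa}}+\frac1{\kappa\sqrt n}\left\{\prod_{k=1}^K\Big(1+\frac{\sqrt d}{\lambda_k}\Big)^2-1\right\},\tag{1}$$
truncated at one. The first term is the error of an oracle who knows $P$. The second is the cost of network noise. The rate has no transition at $d=\sqrt n$, at $d=\log n$, or at the Kesten–Stigum threshold. The transition found by Le and Li thus belongs to their estimator, and knowledge of the network model is not needed to overcome it. Table 1 summarizes the comparison.

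**Table 1.** Guarantees for the network subspace model. Degree requirements refer to an eigenvalue gap of order $d$ and a fixed angle.

| Method | Network model | Degree for root-$n$ inference | Eigenvalues below $\sqrt d$ |
|---|---|---|---|
| Le and Li, model-free | general | $d\gg\sqrt{n\log n}$ | no |
| Le and Li, parametric | block model | $d\gg\log n$ | no |
| This paper | general | $d\gtrsim1$, which is necessary | yes |

Several of our tools have close relatives. We estimate $e^{\mathrm itP}$ by a product over the observed edges. This product resembles the random product formula of Campbell (2019). It avoids repeated edges, in the spirit of the self-avoiding and non-backtracking walks of Massoulié (2014) and Bordenave et al. (2018). We remove $\mu$ with an annihilating filter, as in Prony's method. Noise amplification by a power of the inverse resolution is known in super-resolution (Donoho, 1992; Batenkov et al., 2021), and here $\sqrt d$ plays the role of the Rayleigh length. Covariates propagated through a network were used as instruments by Bramoullé et al. (2009). Our estimator uses pairwise comparisons as in Birgé (2006), and our confidence sets invert a test as in Anderson and Rubin (1949). The lower bound uses the information-percolation method of Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020).

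Section 2 gives the model and the method. Section 3 contains deterministic error bounds. Section 4 derives the rate (1) and the matching lower bound for random networks. Section 5 lists what remains open. All proofs are in the appendices.

## 2 Network regression model

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathcal P_V$ for the orthogonal projection onto $V$, and $\mathrm i=\sqrt{-1}$. The dimensions $K$ and $p$ are fixed. Constants $c,C$ may change between occurrences and depend only on $K$ and $p$ unless stated otherwise. For a continuous scalar, vector or matrix function $h$ on $[-1,1]$, put
$$\|h\|_*=\|h(0)\|+\int_{-1}^1\|h(u)\|\,du .$$

### 2.1 The model and the parameter space

Let $P$ be a symmetric $n\times n$ matrix with $0\le P_{ij}\le d/n$, where $0<d\le n/2$. The edge indicators $A_{ij}$, $i<j$, are independent Bernoulli$(P_{ij})$ variables. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $P$, let $S=S_K(P)$, and write $z_\perp=z-\mathcal P_Sz$.

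The design $X\in\mathbb R^{n\times p}$ is fixed and has rank $p$. The intersection $\mathcal R=\mathrm{col}(X)\cap S$ has dimension $r<p$. We observe $A$, $X$ and
$$Y=X\beta+\mu+\epsilon,\qquad \mu\in S,\qquad X\beta\perp\mathcal R .$$
This is the parameter $\beta$ of Le and Li (2022).

**Assumption 1 (Scale).** $\|X\beta\|\le\sqrt n$ and $\|\mu\|\le\sqrt n$. The errors $\epsilon_i$ are independent of each other and of $A$, with mean zero and variances at most one.

**Assumption 2 (Eigenvalues).** For given $\ell_1\ge\dots\ge\ell_K>0$ and a constant $\rho\in(0,1]$,
$$\lambda_k\ge\ell_k\quad(k\le K),\qquad \lambda_{K+1}\le(1-\rho)\ell_K .$$

**Assumption 3 (Angle).** For some $\kappa\in(0,1]$, every $z\in\mathrm{col}(X)$ orthogonal to $\mathcal R$ satisfies $\|z_\perp\|^2\ge\kappa\|z\|^2$.

Let $\Theta$ be the class of models satisfying these assumptions. The numbers $d$, $\ell_k$ and $\kappa$ may depend on $n$. The matrix $P$ may have full rank, and no incoherence condition is imposed on $X$ or on the eigenvectors. The loss is
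$$L(\hat\beta,\beta)=\|X(\hat\beta-\beta)\|/\sqrt n,$$
which is equivalent to $\|\hat\beta-\beta\|$ when the eigenvalues of $X^TX/n$ are bounded above and below.

Le and Li assume $\lambda_K-\lambda_{K+1}\ge\rho d$. Since $\sum_j\lambda_j^2\le d^2$, we have $\lambda_K\le d$ and $\lambda_{K+1}\ge-d/\sqrt{n-K}$. For large $n$, their condition therefore implies Assumption 2 with all $\ell_k=\lambda_K\asymp d$.

### 2.2 Statistical inference method

Fix a scale $\tau\ge\sqrt d$ and let $U(u)=e^{\mathrm iuP/\tau}$ for $|u|\le1$. If $w\in S$, then for every $z\in\mathbb R^n$ the function $u\mapsto z^TU(u)w$ belongs to
$$\mathcal E_\ell=\Big\{u\mapsto\sum_{k=1}^Kc_ke^{\mathrm iu\nu_k/\tau}:\ c_k\in\mathbb R,\ \nu_k\ge\ell_k\Big\}.$$
The correct residual $Y-X\beta$ thus contains only $K$ frequencies, apart from noise. An incorrect residual also contains lower frequencies. We look for a residual of the first kind.

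To estimate $U$, list the observed edges $e_1,\dots,e_N$ in uniformly random order. For $e=\{i,j\}$, let $H_e$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Set
$$\hat U(u)=\Big(I+\frac{\mathrm iu}{\tau}H_{e_N}\Big)\cdots\Big(I+\frac{\mathrm iu}{\tau}H_{e_1}\Big).\tag{2}$$
Applying $\hat U(u)$ to a vector takes one pass through the edges. Define
$$D(z,y)=\inf_{h\in\mathcal E_\ell}\|z^T\hat Uy-h\|_*,\qquad D(y)=\sup_{z\in\mathrm{col}(X),\ \|z\|=1}D(z,y).$$
Both functions are continuous, and $D(az,y)=|a|D(z,y)$ for real $a$.

**Algorithm 1.** Given $A,X,Y,K,r,\tau$ and $\ell=(\ell_1,\dots,\ell_K)$:

1. Choose orthonormal $\hat z_1,\dots,\hat z_r\in\mathrm{col}(X)$ minimizing $\max_jD(\hat z_j)$. Let $\hat{\mathcal R}$ be their span, with $\hat{\mathcal R}=\{0\}$ if $r=0$.
2. Let $\mathcal V=\{v\in\mathrm{col}(X):v\perp\hat{\mathcal R},\ \|v\|\le2\sqrt n\}$. Say that $v'$ *beats* $v$ if
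$$D(v'-v,Y-v')\le D(v'-v,Y-v).$$
3. Let $\mathrm{rad}(v)=\sup\{\|v'-v\|:v'\in\mathcal V\text{ beats }v\}$. Choose $\hat v\in\mathcal V$ with $\mathrm{rad}(\hat v)\le\inf_{\mathcal V}\mathrm{rad}+1$, and define $\hat\beta$ by $X\hat\beta=\hat v$.

For inference we use the compact set
$$\mathcal C_\ell=\{b:\ \|Xb\|\le\sqrt n,\ D(Y-Xb)\le q\},$$
with $q$ specified in Theorem 3.

There is also an estimator that uses no information about the eigenvalues. The sets $\mathcal C_{(x,\dots,x)}$ decrease as $x\in\mathbb R$ increases. Let $\tilde\beta$ be any point common to all the nonempty ones, and put $\tilde\beta=0$ if all are empty.

## 3 Generic inference theory

The results of this section are deterministic and hold for any continuous approximation $\hat U$ of $U$. When $\ell_K>\lambda_{K+1}$, put
$$\Gamma=\prod_{k=1}^K\Big(1+\frac{\tau}{\ell_k-\lambda_{K+1}}\Big)^2 .$$
The first lemma says that $K$ high frequencies cannot imitate a component outside $S$. It requires no separation among $\lambda_1,\dots,\lambda_K$ and no bound on the number of other eigenvalues.

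**Lemma 1 (Stability).** *Suppose that $\lambda_k\ge\ell_k>\lambda_{K+1}$ for all $k\le K$. For all $z\in\mathbb R^n$, $w\in S$ and $h\in\mathcal E_\ell$,*
$$\|z_\perp\|^2\le C\,\Gamma\,\|z^TU(z+w)-h\|_* .$$

Let the columns of $Z$ and $Q$ be orthonormal bases of $\mathrm{col}(X)$ and $\{z_\perp:z\in\mathrm{col}(X)\}$, respectively. The noise enters through
$$N_0=\|Q^TU\epsilon\|_*,\qquad N_1=\|Z^T(\hat U-U)(\mu+\epsilon)\|_*,\qquad N_2=\sqrt n\,\|Z^T(\hat U-U)Z\|_* .$$

**Proposition 1 (Error bounds).** *Suppose that $\|X\beta\|\le\sqrt n$ and $\lambda_k\ge\ell_k$ for all $k\le K$.*

*(i) If $N_0+N_1\le q$, then $\beta\in\mathcal C_\ell$.*

*Suppose in addition that $\ell_K>\lambda_{K+1}$ and that Assumption 3 holds.*

*(ii) Every $b\in\mathcal C_\ell$ satisfies $\mathrm{dist}(X(b-\beta),\mathcal R)\le C\Gamma(q+N_0+N_1+N_2)/\kappa$.*

*(iii) The output of Algorithm 1 satisfies*
$$\|X(\hat\beta-\beta)\|\le1+C\Gamma\Big(\frac{N_0}{\sqrt\kappa}+\frac{N_1+N_2}{\kappa}\Big).$$

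## 4 Minimax rates under random network models

### 4.1 Upper bounds

At bounded degree, $\hat U$ is not close to $U$ in spectral norm. Its bilinear forms are nevertheless accurate to order $n^{-1/2}$. Put
$$\eta=\frac{\sqrt d}{\tau}\le1,\qquad \bar\eta=\eta\Big(1+\frac{\eta d}{\sqrt n}\Big).$$

**Theorem 1 (Concentration of the edge product).** *For fixed $x,y\in\mathbb R^n$ and $|u|\le1$,*
$$\mathbb E\,\big|x^T\{\hat U(u)-U(u)\}y\big|\le\frac{8|u|\bar\eta}{\sqrt n}\,\|x\|\,\|y\| .$$

Theorem 1 uses only the bound $P_{ij}\le d/n\le1/2$. Now define
$$\Lambda=\prod_{k=1}^K\Big(1+\frac{\sqrt d}{\ell_k}\Big)^2,\qquad \mathfrak r_n=\min\Big\{1,\ \frac1{\sqrt{n\kappa}}+\frac{\Lambda-1}{\kappa\sqrt n}\Big\}.$$

**Theorem 2 (Estimation).** *Run Algorithm 1 with $\tau=\max(\sqrt d,\ell_K)$. There is a constant $C=C(K,p,\rho)$ such that*
$$\sup_\Theta\ \mathbb E\,L(\hat\beta,\beta)\le C\Big(1+\frac{\eta d}{\sqrt n}\Big)\mathfrak r_n .$$

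The factor in parentheses is at most two whenever $d\le\sqrt n$. It is also bounded for all $d\le n/2$ when $\ell_K\gtrsim d\sqrt{d/n}$, and in particular when $\ell_K\asymp d$.

**Theorem 3 (Confidence sets and unknown eigenvalues).** *Let Assumption 1 hold. Take $\tau\ge\sqrt d$, $\alpha\in(0,1)$ and $q=(3\sqrt p+12p\bar\eta)/\alpha$.*

*(i) If $\lambda_k\ge\ell_k$ for all $k\le K$, then $\mathbb P(\beta\in\mathcal C_\ell)\ge1-\alpha$.*

*(ii) If also $\ell_K>\lambda_{K+1}$ and Assumption 3 holds, then*
$$\mathbb E\sup_{b\in\mathcal C_\ell}\mathrm{dist}(X(b-\beta),\mathcal R)\le Cq\Gamma/\kappa,$$
*where an empty supremum is zero.*

*(iii) If $\lambda_K>\lambda_{K+1}$ and Assumption 3 holds, then with probability at least $1-2\alpha$,*
$$\mathrm{dist}(X(\tilde\beta-\beta),\mathcal R)\le\frac{Cq}{\kappa}\Big(1+\frac{\tau}{\lambda_K-\lambda_{K+1}}\Big)^{2K}.$$

The coverage in part (i) holds for every $n$, without any condition on the gap or the angle.

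Consider the gap condition of Le and Li, with $r=0$ and fixed $\kappa$. Taking $\tau=\max(\sqrt d,d)$ gives $\bar\eta\le2$, so part (iii) yields
$$L(\tilde\beta,\beta)=O_P\{n^{-1/2}(1+1/d)^K\}.$$
Thus $\tilde\beta$ is root-$n$ consistent at every constant degree. This includes $d<1$, where the network has no giant component.

### 4.2 Tightness and phase transitions

**Theorem 4 (Lower bound).** *Let $r=0$. There are constants $c_0>0$ and $n_0$, depending only on $K$ and $p$, with the following property. Suppose that $n\ge n_0$, $\kappa\le c_0$ and $\ell_1=a_0d$ with $a_0\in(0,c_0]$. Then every estimator $\check\beta$, possibly randomized, satisfies*
$$\sup_\Theta\ \mathbb P\{L(\check\beta,\beta)\ge c\,\mathfrak r_n\}\ge\frac14,$$
*where $c=c(K,p,a_0)>0$. The bound remains true if $P$ is required to be positive semidefinite of rank $K$. If $d\ge\log^2n$, the errors may also be required to be i.i.d. Gaussian with unknown variance.*

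The condition $\ell_1\asymp d$ corresponds to networks whose average degree has order $d$. Theorems 2 and 4 show that the minimax risk has order $\mathfrak r_n$ whenever $\eta d=O(\sqrt n)$. In this range, knowing that $P$ has rank $K$ improves only the constant.

Any point of a confidence set is an estimator, so Theorem 4 also bounds from below the diameter of every 90% confidence set. In the same range, and with $\tau$ as in Theorem 2, the set $\mathcal C_\ell$ has diameter of optimal order when $\kappa$ is fixed or $\ell_K\le\sqrt d$.

**Corollary 1 (Phase transitions).** *Assume the conditions of Theorem 4, with $a_0$ and $\rho$ fixed.*

*(i) Degree. If $\kappa$ is fixed and all $\ell_k\asymp d$, the minimax risk has order*
$$\min\{1,\ n^{-1/2}(1+1/d)^K\}.$$
*The root-$n$ rate is attainable if and only if $d\gtrsim1$. Consistency is attainable if and only if $d\gg n^{-1/(2K)}$.*

*(ii) Weak eigenvalues. Let $\kappa$ be fixed and $1\le d\le\sqrt n$. Suppose that $m\ge1$ of the $\ell_k$ equal $\ell_*\le\sqrt d$ and the others have order $d$. The minimax risk has order*
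$$\min\{1,\ n^{-1/2}(d/\ell_*^2)^m\}.$$
*Consistency is attainable if and only if $\ell_*\gg\sqrt d\,n^{-1/(4m)}$.*

*(iii) Angle. If $d\ge1$ and all $\ell_k\asymp d$, the minimax risk has order*
$$\min\Big\{1,\ \frac1{\sqrt{n\kappa}}+\frac1{\kappa\sqrt{nd}}\Big\}.$$
*Consistency is attainable if and only if $\kappa\gg(nd)^{-1/2}$. In that case the oracle rate is attainable if and only if $\kappa\gtrsim1/d$.*

The corollary follows by substitution in $\mathfrak r_n$.

The proof of Theorem 4 explains the product. We give each weak eigenvalue a colour and compare the network with a coloured random graph in which colour $k$ has mean degree of order $\lambda_k^2/d$. We then construct two models with different values of $\beta$. They give the same distribution to the data on any tree that does not use every colour twice. The number of trees that do use every colour twice has order $n\prod_k(\lambda_k^2/d)^2$, with the product taken over the weak eigenvalues. This number is the effective sample size.

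## 5 Conclusion

Adjusting for a network eigenspace requires far less information than recovering it. The cost of the adjustment is given by (1), and a bounded number of ties per node is enough for the parametric rate.

Some questions remain. The bounds do not match when both $d\gg\sqrt n$ and $\ell_K\ll d\sqrt{d/n}$. The lower bound is proved for $r=0$, and for $d<\log^2n$ it uses bounded, symmetric, heteroskedastic errors. Our confidence sets are conservative, and we do not derive a limiting distribution. Sharp constants and a practical implementation of the fixed-dimensional optimization in Algorithm 1 are left for future work.

## Appendix A Proofs for generic inference

**Proof of Lemma 1.** Define
$$g(x)=1+\int_0^1(\sin ax-\cos ax)\,da=\Big(1-\frac{\sin x}{x}\Big)+\frac{1-\cos x}{x}.$$
Then $g(0)=0$, and both terms on the right are nonnegative for $x>0$. The second is at least $x/3$ for $x\le2$, and the first is at least $1/2$ for $x\ge2$. Hence $g(x)\ge\min(x,1)/3$ for $x\ge0$.

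Let $\nu_1,\dots,\nu_K$ be the frequencies of $h$, and put
$$f(x)=\prod_{k=1}^Kg\Big(\frac{\lambda_k-x}{2K\tau}\Big)\,g\Big(\frac{\nu_k-x}{2K\tau}\Big).$$
The function $f$ vanishes at $\lambda_1,\dots,\lambda_K$ and at $\nu_1,\dots,\nu_K$. Since $\lambda_k,\nu_k\ge\ell_k$, it satisfies $f(x)\ge(6K)^{-2K}/\Gamma$ for all $x\le\lambda_{K+1}$.

Each of the $2K$ factors has the form $1+\int_{|u|\le1/(2K)}F_j(u)e^{\mathrm iux/\tau}du$ with $|F_j|=\sqrt2K$. Multiplying them gives
$$f(x)=1+\int_{-1}^1F(u)e^{\mathrm iux/\tau}\,du,$$
where $F$ is a sum of convolutions of the $F_j$, so that $|F|\le C$.

The linear functional $T\varphi=\varphi(0)+\int_{-1}^1F\varphi$ therefore satisfies $|T\varphi|\le C\|\varphi\|_*$ and maps $e^{\mathrm iux/\tau}$ to $f(x)$. Since $Th=0$ and $f(P)w=0$,
$$T\{z^TU(z+w)-h\}=z^Tf(P)z\ge(6K)^{-2K}\Gamma^{-1}\|z_\perp\|^2.\qquad\square$$

**Proof of Proposition 1.** Let $w_0=\mu+\mathcal P_S\epsilon\in S$. For all $z,v\in\mathrm{col}(X)$,
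$$\|z^T\hat U(Y-v)-z^TU(X\beta-v+w_0)\|_*\le N_0\|z_\perp\|+\Big(N_1+N_2\frac{\|X\beta-v\|}{\sqrt n}\Big)\|z\|.\tag{3}$$
Indeed, $U$ commutes with $\mathcal P_S$, so the function on the left equals $z^T(\hat U-U)(Y-v)+z_\perp^TU\epsilon$.

*Part (i).* Take $v=X\beta$ in (3). Since $z^TUw_0\in\mathcal E_\ell$, we get $D(Y-X\beta)\le N_0+N_1$.

*Part (ii).* Take $v=Xb$ and $z=(I-\mathcal P_{\mathcal R})X(\beta-b)$. Then $X\beta-v+w_0\in z+S$. Assumption 3, Lemma 1 and (3) give
$$\kappa\|z\|^2\le C\Gamma(q+N_0+N_1+2N_2)\|z\| .$$

*Part (iii), the intersection.* Every unit vector $y\in\mathcal R$ has $D(y)\le N_2/\sqrt n$. Hence $D(\hat z_j)\le N_2/\sqrt n$ for each $j$. Apply Lemma 1 with $w=\mathcal P_{\mathcal R}\hat z_j$ and $z=\hat z_j-w$. This gives $\kappa\|z\|^2\le2C\Gamma\|z\|N_2/\sqrt n$. Since $\mathcal R$ and $\hat{\mathcal R}$ have equal dimension,
$$\theta:=\|\mathcal P_{\hat{\mathcal R}}-\mathcal P_{\mathcal R}\|\le\frac{C\Gamma N_2}{\kappa\sqrt n}.\tag{4}$$
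If $\theta>1/2$, the claim follows from $\|X(\hat\beta-\beta)\|\le3\sqrt n\le6\theta\sqrt n$. Assume from now on that $\theta\le1/2$.

Every $z\in\mathrm{col}(X)$ orthogonal to $\hat{\mathcal R}$ satisfies $\|\mathcal P_{\mathcal R}z\|\le\theta\|z\|$, and therefore
$$\|z_\perp\|^2\ge\tfrac34\kappa\|z\|^2.\tag{5}$$
The map $I-\mathcal P_{\mathcal R}$ is a bijection from $\mathrm{col}(X)\cap\hat{\mathcal R}^\perp$ to $\mathrm{col}(X)\cap\mathcal R^\perp$. Let $v_*$ be the preimage of $X\beta$. Then $v_*\in\mathcal V$, $v_*-X\beta\in\mathcal R$ and $\|v_*-X\beta\|\le2\theta\sqrt n$.

*Part (iii), the comparisons.* Suppose that $v\in\mathcal V$ beats $v_*$. Put
$$z=v_*-v,\qquad w=X\beta-v_*+w_0\in S,\qquad \Delta=N_0\|z_\perp\|+(N_1+3N_2)\|z\|.$$
Inequality (3) at $v_*$ gives $D(z,Y-v)\le D(z,Y-v_*)\le\Delta$. Inequality (3) at $v$ then shows that $z^TU(z+w)$ is within $2\Delta$ of $\mathcal E_\ell$. By Lemma 1, $\|z_\perp\|^2\le2C\Gamma\Delta$. Together with (5), this yields
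$$\|z\|\le M:=C\Gamma\Big(\frac{N_0}{\sqrt\kappa}+\frac{N_1+N_2}{\kappa}\Big).$$
Thus $\mathrm{rad}(v_*)\le M$ and $\mathrm{rad}(\hat v)\le M+1$. One of $\hat v$ and $v_*$ beats the other, so $\|\hat v-v_*\|\le M+1$. Adding $\|v_*-X\beta\|$ and using (4) completes the proof. $\square$

## Appendix B Proofs of the upper bounds

**Proof of Theorem 1.** Let $\|x\|=\|y\|=1$, $t=u/\tau$ and $\zeta=|t|\sqrt d=|u|\eta\le1$. Let $P^\circ=\sum_eP_eH_e$, where $e$ ranges over all pairs of distinct nodes. This is $P$ with its diagonal removed, so
$$\|e^{\mathrm itP}-e^{\mathrm itP^\circ}\|\le|t|d/n\le\zeta/\sqrt n.\tag{6}$$

*Arrival times.* Give the pairs independent uniform times $T_e\in[0,1]$, and order the observed edges by these times. The counting processes $J_e(s)=A_e\mathbf 1\{T_e\le s\}$ are independent, and $\mathbb P(J_e(s)=1)=sP_e$. In the filtration they generate, $J_e$ has intensity
$$a_e(s)=\frac{P_e\{1-J_e(s-)\}}{1-sP_e}\le\frac{2d}{n}.$$
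For each $s$, the variables $a_e(s)-P_e$ are independent and centred, with variances $sP_e^3/(1-sP_e)\le2(d/n)^3$.

For all $f,g\in\mathbb C^n$ we have $\sum_e\|H_eg\|^2\le n\|g\|^2$ and $\sum_e|f^*H_eg|^2\le2\|f\|^2\|g\|^2$. Hence the centred symmetric matrix $G_s=\sum_e\{a_e(s)-P_e\}H_e$ satisfies, for deterministic unit vectors $f$ and $g$,
$$\mathbb E\|G_sf\|^2\le2d^3/n^2,\qquad \mathbb E|f^*G_sg|^2\le4(d/n)^3.\tag{7}$$

*Growth of the norm.* Let $v_0=y$ and $dv_s=\mathrm it\sum_eH_ev_{s-}\,dJ_e(s)$. Then $v_1=\hat U(u)y$. Since $H_e$ is symmetric,
$$\|v+\mathrm itH_ev\|^2=\|v\|^2+t^2\|H_ev\|^2 .$$
Gronwall's inequality gives $\mathbb E\|v_s\|^2\le\exp(2\zeta^2)$.

*Martingale decomposition.* For a deterministic unit vector $x_0\in\mathbb C^n$, put $x_s=e^{\mathrm itsP^\circ}x_0$. The terms containing $P^\circ$ cancel in $d(x_s^*v_s)$, which leaves
$$x_s^*v_s-x_0^*y=M_s+\mathrm it\int_0^sx_{s'}^*G_{s'}v_{s'}\,ds'.\tag{8}$$
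Here $dM_s=\mathrm it\sum_ex_s^*H_ev_{s-}\{dJ_e(s)-a_e(s)ds\}$. The process $M$ is a martingale, and
$$\mathbb E|M_1|^2=t^2\,\mathbb E\int_0^1\sum_ea_e(s)|x_s^*H_ev_s|^2\,ds\le\frac{4\zeta^2\exp(2\zeta^2)}{n}\le\frac{36\zeta^2}{n}.\tag{9}$$

*The drift.* Put $y_s=e^{\mathrm itsP^\circ}y$ and $W^2=\sup_s\mathbb E\|v_s-y_s\|^2<\infty$. By (7), Cauchy–Schwarz and $d/n\le1/2$,
$$|t|\,\mathbb E|x_s^*G_sy_s|\le\frac{\zeta}{\sqrt n},\qquad |t|\,\mathbb E|x_s^*G_s(v_s-y_s)|\le\sqrt2\,\zeta\,\frac dn\,W.\tag{10}$$
Take $x_0=y$ in (8) and take expectations. Since $\mathbb EG_s=0$, we get $|\mathbb E\,y_s^*v_s-1|\le\zeta W/\sqrt2$. Expanding $\|v_s-y_s\|^2$ now gives
$$W^2\le\exp(2\zeta^2)-1+\sqrt2\,\zeta W\le7\zeta^2+\sqrt2\,\zeta W .$$
Thus $W\le4\zeta$.

Finally take $x_0=e^{-\mathrm itP^\circ}x$ and $s=1$ in (8). By (6), (9) and (10),
$$\mathbb E|x^T\{\hat U(u)-U(u)\}y|\le\frac{8\zeta}{\sqrt n}+\frac{6\zeta^2d}{n}\le\frac{8|u|\bar\eta}{\sqrt n}.\qquad\square$$

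**Proof of Theorems 2 and 3.** Since $U(u)$ is unitary, $\mathbb E\|Q^TU(u)\epsilon\|^2\le p$. Apply Theorem 1 to each entry in $N_1$ and $N_2$, conditionally on $\epsilon$, and use $\mathbb E\|\mu+\epsilon\|\le\sqrt{2n}$. This gives
$$\mathbb EN_0\le3\sqrt p,\qquad \mathbb EN_1\le12p\bar\eta,\qquad \mathbb EN_2\le8p^2\bar\eta.\tag{11}$$

For Theorem 2, Assumption 2 gives $\ell_k-\lambda_{K+1}\ge\rho\ell_k$, so $\Gamma\le(2/\rho)^{2K}\Lambda$. Proposition 1(iii) and (11) yield
$$\sqrt n\,\mathbb EL(\hat\beta,\beta)\le C\Lambda(\kappa^{-1/2}+\bar\eta/\kappa).$$
Since $\kappa\le1$, we have $\Lambda\kappa^{-1/2}\le\kappa^{-1/2}+(\Lambda-1)/\kappa$. Since $\Lambda\ge1+\eta$, we have $\Lambda\eta\le2(\Lambda-1)$. The loss never exceeds 3, and Theorem 2 follows.

Parts (i) and (ii) of Theorem 3 follow from Proposition 1(i)–(ii), (11) and Markov's inequality. For part (iii), the event $\{N_0+N_1\le q,\ N_2\le pq\}$ has probability at least $1-2\alpha$. On this event $\mathcal C_{(\lambda_K,\dots,\lambda_K)}$ contains $\beta$. It is therefore nonempty and contains $\tilde\beta$. Apply Proposition 1(ii) to this set. $\square$

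## Appendix C Proof of the lower bound

### C.1 Comparison with a revealed graph

Consider two priors on node variables, and let $V$ be a function of these variables. Suppose that under both priors the edges are conditionally independent, with
$$nP_{ij}=\frac d2+\sum_{a=0}^mh_a(i,j).\tag{12}$$
Here $h_0$ is the same function of $V$ under both priors, and $|h_0|\le d/\{4(m+1)\}$.

A *coloured edge* is a pair $e=(\{i,j\},a)$ with $i\ne j$ and $1\le a\le m$. Write $h_e=h_a(i,j)$, and suppose that there are fixed positive numbers $\theta_e$ with
$$|h_e|\le\theta_e\le\frac{d}{4(m+1)}.\tag{13}$$
Given the node variables, draw independent marks $B_e\in\{\pm1\}$ with means $h_e/\theta_e$. Independently, *reveal* each coloured edge, together with its mark, with probability
$$\pi_e=\frac{16(m+1)^2\theta_e^2}{dn}\le\frac12 .$$

**Lemma 2.** *The Kullback–Leibler divergence between the two laws of $(V,A)$ is at most the divergence between the two joint laws of $V$, the revealed edges and their marks.*

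This is the erasure comparison of Polyanskiy and Wu (2020), applied to each colour. We include the argument.

*Proof.* Put $\varrho=d/(2n)\le1/4$ and $\vartheta_e=(m+1)\theta_e/n\le\varrho/2$. Given the marks, draw $A_e\sim\mathrm{Bernoulli}(\varrho+\vartheta_eB_e)$. For each pair, draw one further Bernoulli variable with mean $\varrho+(m+1)h_0/n$. A uniform choice among the $m+1$ variables of each pair produces $A$. By data processing, it suffices to treat $(V,(A_e))$.

Suppose that $\mathbb P(B_e=1)$ equals $x$ under one law and $x'$ under the other. The two means of $A_e$ lie in $[\varrho/2,3/8]$ and differ by $2\vartheta_e|x-x'|$. The $\chi^2$ bound and Pinsker's inequality give
$$\mathrm{KL}(A_e)\le16\vartheta_e^2(x-x')^2/\varrho\le\pi_e\,\mathrm{KL}(B_e),$$
where $\mathrm{KL}(\cdot)$ is the divergence between the two laws of its argument.

Apply this conditionally on all other observations $V'$. By the chain rule,
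$$\mathrm{KL}(V',A_e)\le\mathrm{KL}(V')+\pi_e\,\mathrm{KL}(B_e\mid V').$$
The right side is the divergence obtained when $A_e$ is replaced by a mark revealed with probability $\pi_e$. Make this replacement one edge at a time. $\square$

### C.2 The common setup

We use two pairs of priors. In both, nodes carry i.i.d. copies of independent random signs $g_2,\dots,g_K,X_2,\dots,X_p$ and of an independent hidden vector $\xi$ with mean zero and identity covariance. Put $g_1=1$. We identify a node variable with the vector of its $n$ values. The covariates are $X_1,\dots,X_p$, and only $X_1$ has a nonzero coefficient. We take $V=(X,Y,g_2,\dots,g_K)$ in Lemma 2. Set
$$P=\frac1n\sum_{k=1}^Kw_k\psi_k\psi_k^T,\qquad w_1=\frac d2,\qquad w_k=C_1\ell_k\ \ (k\ge2),\qquad \omega^2=C_2\kappa .$$

The variables $X_1$ and $\psi_k$ will be linear combinations of the orthonormal variables $g_1,\dots,g_K$, $X_2,\dots,X_p$ and the coordinates of $\xi$. They will have the following properties in $L^2$:

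- (a) The Gram matrix of $\psi_1,\dots,\psi_K$ is at least $cI$.
- (b) For $b\in\mathbb R^p$, the squared norm of $\sum_jb_jX_j$ lies between $b_1^2$ and $C\|b\|^2$. Its squared distance from the span of the $\psi_k$ is at least $\omega^2\|b\|^2/2$.

With probability tending to one, the empirical Gram matrix of the orthonormal variables has spectrum in $[1/2,2]$. Then (a) and (b) hold empirically up to a factor of two.

Choose $C_1$ and $C_2$ large, and then $c_0$ small. The $w_k$ are then nonincreasing, $P$ is positive semidefinite of rank $K$, and $\lambda_k\ge cw_k\ge\ell_k$. Thus Assumptions 2 and 3 hold with $r=0$, and $L(\check\beta,\beta)\ge|\check\beta_1-\beta_1|/\sqrt2$. We may also assume that $\omega\le1/12$. Finally, $w_k\le C\ell_k$ for every $k$, with a constant that depends on $a_0$.

We use Le Cam's two-prior argument in the following form. Suppose that the priors have values of $\beta_1$ at distance $\Delta$, and that each produces, with probability at least $0.95$, a model in $\Theta$ for which this loss inequality holds. Suppose that the two laws of the data are within $0.15$ in total variation. Then every estimator has loss at least $\Delta/3$ with probability at least $1/4$ under some model in $\Theta$. On exceptional events, entries of $P$ are clipped to $[0,1]$.

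### C.3 The first construction

Let $\xi$ be a random sign and let the errors be i.i.d. $N(0,1)$. Put
$$X_1=g_K,\qquad \psi_k=g_k\ \ (k<K),\qquad \psi_K=g_K-\omega\xi .$$
For $0<\delta\le1/2$, the two hypotheses are
$$Y=\pm\delta(X_1-\psi_K)+\epsilon=\pm\delta\omega\xi+\epsilon .$$
Properties (a), (b) and Assumption 1 hold, and $\beta_1=\pm\delta$.

Apply Lemma 2 with $m=1$, $\theta_e=3\omega w_K$ and
$$h_0(i,j)=\sum_{k\ge2}w_kg_k(i)g_k(j),\qquad h_1(i,j)=w_K\{\psi_K(i)\psi_K(j)-g_K(i)g_K(j)\}.$$
Add to the data the value of $\xi$ at every node incident to a revealed edge. Each such node contributes $2\delta^2\omega^2$ to the divergence. The other nodes contribute zero, since $\xi$ is symmetric, and the marks contribute nothing further. Hence
$$\mathrm{KL}\le2n\delta^2\omega^2\min\{1,\ C\omega^2w_K^2/d\}.$$
Choose $\delta\le1/2$ as large as possible subject to the right side being at most $1/50$. By Pinsker's inequality, this proves a lower bound of order
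$$\min\Big\{1,\ \frac1{\sqrt{n\kappa}}+\frac{\sqrt d}{\ell_K\kappa\sqrt n}\Big\}.\tag{14}$$

Fix a small constant $s_0>0$, and call $k$ *weak* if $w_k^2\le s_0d$. If no index is weak, then $\Lambda-1\le C\sqrt d/\ell_K$ with $C=C(K,p,a_0)$, and (14) proves the theorem. Otherwise it remains to prove a lower bound of order $\min\{1,\Lambda/(\kappa\sqrt n)\}$.

### C.4 The second construction

Let the weak indices be $K-m+1,\dots,K$, and put $s_a=w_{K-m+a}^2/d\le s_0$ for $1\le a\le m$. Since $w_k\le C\ell_k$,
$$\Lambda\le C(K,p,a_0)\prod_{a=1}^ms_a^{-1}.\tag{15}$$

Let $\xi=(\xi_0,\dots,\xi_{m+1})$ be uniform on the sphere of radius $\sqrt{m+2}$. For the Gaussian assertion, let $\xi$ instead be standard normal. In that case $d\ge\log^2n$, so the index 1 is not weak and $m<K$.

Let $J=0$ if $m<K$, and let $J$ be a large constant if $m=K$. For $t\in[1,2]$, define
$$\phi_a=\xi_a-\xi_{a+1}\ \ (1\le a<m),\qquad \phi_m=\xi_m-\omega t\,\xi_{m+1},$$
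$$X_1=\omega\xi_0-\xi_1-(1+\omega^2)J,\qquad Y=c_1(\omega\xi_0-\omega^2J).$$
Set $\psi_k=g_k$ for $k\le K-m$ and $\psi_{K-m+a}=\phi_a$, except that $\psi_1=1+\phi_1/J$ when $m=K$. The constant $J$ is chosen first, before $C_1$, $C_2$, $c_1$ and $c_0$.

Property (a) holds because the coefficients of the $\psi_k$ on $g_1,\dots,g_{K-m},\xi_1,\dots,\xi_m$ form a fixed invertible triangular matrix. Property (b) holds because $\xi_0,X_2,\dots,X_p$ are orthogonal to every $\psi_k$.

**The regression coefficient.** The pair $(X,Y)$ does not depend on $t$, but $\beta$ does. Put
$$\sigma_t=\frac1{1+t^{-2}+m\omega^2},\qquad \gamma_a=1-(1+a\omega^2)\sigma_t,\qquad v=\Big(\frac1\omega,1,\dots,1,\frac1{\omega t}\Big)\in\mathbb R^{m+2}.$$
Comparing the coefficients of $1,\xi_0,\dots,\xi_{m+1}$ shows that
$$Y/c_1=(1-\sigma_t)X_1+\Big(\gamma_1J+\sum_{a=1}^m\gamma_a\phi_a\Big)+\sigma_t\omega^2v^T\xi .$$
The middle term lies in the span of the $\psi_k$.

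Reflection of $\xi$ in the hyperplane $v^\perp$ preserves its law, fixes $X_1$ and all the $\phi_a$, and reverses the sign of the last term. Given $(X,\psi)$, the errors are therefore independent, symmetric and independent of $A$. They are bounded in the spherical case and i.i.d. normal in the Gaussian case. For small $c_1$, Assumption 1 holds on the Gram event, and $\beta_1=c_1(1-\sigma_t)$.

We compare $t=1$ with $t=1+\delta$, where $0<\delta\le1$. The two values of $\beta_1$ differ by at least $c\delta$.

**Application of Lemma 2.** Put $R_i=1+\|\xi(i)\|^2$. For a suitable $C_3$, with probability tending to one,
$$\sum_{i=1}^n\exp(R_i/4)\le C_3n.\tag{16}$$
Condition on radii satisfying (16). The vectors $\xi(i)$ remain independent and spherically symmetric.

Representation (12) holds with
$$h_0(i,j)=\sum_{2\le k\le K-m}w_kg_k(i)g_k(j),\qquad h_a(i,j)=w_{K-m+a}\phi_a(i)\phi_a(j),$$
except that $h_1(i,j)=w_1\{\psi_1(i)\psi_1(j)-1\}$ when $m=K$. Regard $h_e$ as a polynomial in $u=\omega t$. Let $\theta_e$ be twice the maximum of $|h_e|$ over $|u|\le1$ and over hidden vectors with the given radii. Then $\theta_e\le Cw_{K-m+a}\sqrt{R_iR_j}$, so
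$$\pi_e\le Cs_aR_iR_j/n.\tag{17}$$

In the spherical case, (13) holds for large $J$ and small $c_0$. In the Gaussian case, (16) gives $R_i\le C\log n$. Hence $\theta_e\le C\sqrt{s_0d}\log n\le C\sqrt{s_0}\,d$, and (13) holds for small $s_0$. The bound on $h_0$ holds for small $c_0$. The same estimates apply when $i=j$, so all entries of $P$ lie in $[0,d/n]$.

Given the revealed graph, its connected components carry independent data, and their divergences add. We treat two parallel edges of different colours as a cycle.

**Lemma 3.** *Let a component have coloured edge set $F$.*

*(i) Its divergence is at most $C^{|F|}\omega^4\delta^2$.*

*(ii) If $F$ is a tree in which some colour appears at most once, its divergence is zero.*

*Proof.* Given the hidden vectors, the marks $(b_e)$ have probability
$$\prod_{e\in F}\frac{1+b_eh_e/\theta_e}{2}.\tag{18}$$

(i) Add to the data all hidden variables except the signs of $\xi_{m+1}(i)$. The added variables determine $(X_1,Y)$, and their law does not depend on $t$. Averaging (18) over the omitted signs gives a polynomial in $u^2$ of degree at most $|F|$. Its values for $u^2\in[0,1]$ lie in $[4^{-|F|},1]$. By Markov's inequality for polynomials, its derivative is at most $2|F|^2$ in absolute value.

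The two values of $u^2$ differ by at most $3\omega^2\delta$. Summing over the $2^{|F|}$ possible marks bounds the $\chi^2$ divergence by $36|F|^48^{|F|}\omega^4\delta^2$.

(ii) Expand (18). It suffices to show that for every $F'\subset F$, the expectation of $\prod_{e\in F'}h_e$, given $\xi_0$ and $\xi_1$ at all nodes, does not depend on $t$. This is immediate if $F'$ has no edge of colour $m$. Otherwise let $e\in F'$ have colour $m$, and let $a$ be a colour that appears at most once in $F$.

If $a=m$, only $h_e$ involves $t$ or $\xi_{m+1}$. Averaging over the signs of $\xi_{m+1}$ at the two endpoints of $e$ removes the dependence on $t$.

If $a<m$, deleting $e$ splits the tree into two parts, and one of them has no edge of colour $a$. Reverse the signs of $\xi_{a+1},\dots,\xi_{m+1}$ at every node of that part. This preserves the conditional law. At these nodes it fixes $\phi_{a'}$ for $a'<a$ and reverses $\phi_{a'}$ for $a'>a$. Every factor other than $h_e$ is therefore unchanged, while $h_e$ changes sign. The conditional expectation is zero. $\square$

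**Counting components.** The probability that $F$ is a component is at most $\prod_{e\in F}\pi_e$. Lemmas 2 and 3 and (17) give
$$\mathrm{KL}\le\omega^4\delta^2\sum_F\ \prod_{(\{i,j\},a)\in F}\frac{Cs_aR_iR_j}{n}.\tag{19}$$
The sum ranges over trees that use every colour at least twice, and over connected sets that contain a cycle.

For a set $I$ of $k+1$ nodes, let $R_I=\sum_{i\in I}R_i$. The weighted Cayley formula states that
$$\sum_{T\text{ tree on }I}\ \prod_{\{i,j\}\in T}R_iR_j=R_I^{k-1}\prod_{i\in I}R_i .$$
We have $R_I^{k+1}\le(k+1)!\,16^{k+1}\exp(R_I/16)$ and $R_i\le16\exp(R_i/16)$. With (16), these give
$$\sum_{|I|=k+1}R_I^{k+1}\exp(R_I/8)\prod_{i\in I}R_i\le(256C_3n)^{k+1}.\tag{20}$$

A tree with $k$ edges has at most $m^k$ colourings. Since $R_I\ge1$, the trees in (19) contribute at most
$$n\prod_{a=1}^ms_a^2\sum_{k\ge2m}C^ks_0^{k-2m}\le Cn\prod_{a=1}^ms_a^2$$
when $s_0$ is small.

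A connected set with a cycle consists of a spanning tree on some $I$ and a nonempty set of further edges within $I$. The weights of all coloured edges within $I$ sum to some $x\le Cs_0R_I^2/n$. By (16), $R_I\le4C_3n$, so $x\le R_I/8$ when $s_0$ is small. Summing over the further edges therefore gives a factor of at most
$$\exp(x)-1\le Cs_0R_I^2\exp(R_I/8)/n .$$
By the Cayley formula and (20), the sets with a cycle contribute at most $\sum_{k\ge1}(Cs_0)^{k+1}\le1$.

We conclude that, for all radii satisfying (16),
$$\mathrm{KL}\le C\omega^4\delta^2\Big(1+n\prod_{a=1}^ms_a^2\Big).$$
Take $\delta=c\min\{1,(\omega^2\sqrt n\prod_as_a)^{-1}\}$, with $c$ small enough that $\mathrm{KL}\le1/50$. The radii have the same law under both priors, so the total variation distance is at most $0.1+o(1)$.

The two-prior argument and (15) give a lower bound of order $\min\{1,\Lambda/(\kappa\sqrt n)\}$. Together with (14), this proves Theorem 4. $\square$
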